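# Adaptive Distributed Kernel Ridge Regression: An Elementary Proof of the Optimal Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive distributed kernel ridge regression (AdaDKRR), due to Wang, Liu, Lin and Zhou, allows several data holders to tune a common kernel estimator without pooling their samples. Their main theorem states that it attains the optimal learning rate in expectation. This paper gives a short, self-contained proof of that theorem. Once the test point is appended to a local sample, the two regressions run by a local machine become two matrix contractions. Their bias and variance can then be bounded by symmetry and second moments, with no concentration inequality for operators. The proof covers the full parameter range of the theorem and gives explicit constants. It also removes the logarithmic factors from the local sample size requirement and one of the two restrictions on the number of machines.

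## 1. Introduction

Organizations that collect data for the same prediction task are often unable to share them. Distributed kernel ridge regression (DKRR) handles this by averaging estimators trained separately on each data set. Under suitable conditions, it converges as fast as kernel ridge regression (KRR) on the pooled data (Zhang et al., 2015; Lin et al., 2017). However, its regularization parameter must suit the total sample size, and a machine that validates only its own estimator tends to choose too large a value.

Wang et al. (2023) proposed AdaDKRR to overcome this. Each machine refits its estimator in a common basis, the coefficients are averaged, and each machine validates the average on its own data. The analysis of this algorithm goes through five propositions and ten lemmas, seven of which are quoted from the literature. It uses concentration inequalities for Hilbert space valued variables and for operators, the Cordes inequality, and operator inequalities from the theory of Nyström regularization. This suggests the following problem.

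**Problem 1.** *Can the optimal rate of AdaDKRR be proved, with no additional hypothesis, without comparing empirical and population integral operators?*

We show that it can. The idea is to analyze the function that a machine actually transmits, and to write its error at a test point as a coordinate of a fixed-design error. The contributions are as follows.

- *Methodology:* A deterministic leave-one-out inequality treats both local regressions at once. A three-term identity then bounds the bias of each regression for every regularity index $0<r\le1$.
- *Theoretical assessments:* We prove the main theorem of Wang et al. (2023) in full, as a consequence of an explicit finite-sample bound under weaker conditions. Every lemma is proved here, including the hold-out inequality.

Section 2 describes the difficulties, the approach and earlier work. Section 3 recalls the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

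## 2. Challenges, Approach, and Related Work

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Machine $j\in\{1,\dots,m\}$ holds a sample $D_j$, and $D$ is the disjoint union of these samples.

### 2.1 Challenges and road map for the proof

The first difficulty is that the algorithm minimizes empirical errors but is judged by its population error. The usual remedy is to show that the empirical integral operator is close to its mean. We instead append the test point to the sample, with the fitted value as its output. This leaves the fit unchanged, and it can be done in both regressions. The test point is then exchangeable with the training inputs.

The second difficulty is that the refit is confined to a subspace, while its bias must still reflect regularity beyond membership in $\mathcal H_K$. A function orthogonal to that subspace vanishes at all the centers, so the quadrature property of the centers makes its $L^2$ norm small. A one-line duality argument turns this into the required approximation order.

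The third difficulty is to retain the variance reduction due to averaging. We separate signal from noise *after* the refit. On the sample, the refit is a contraction and cannot amplify the noise. There is therefore no need to analyze DKRR itself, or the distance from DKRR to its approximation.

### 2.2 Related work

The algorithm and Theorem 3 below are due to Wang et al. (2023). A journal version appeared as Lin et al. (2025); all statements and comparisons here refer to the arXiv text. Its proof combines the integral operator approach with the Nyström analysis of Rudi et al. (2015). Lin (2024) uses the same operator tools for a variant based on the Lepskii principle.

The closest works in method are Mourtada and Rosasco (2022) and Sun and Wu (2021). The former analyzes ridge regression on one machine through exchangeability and concavity, and our variance estimate follows that argument. As its authors note, their bias bound has the right order only up to $r=1/2$, in the present notation. The latter applies leave-one-out analysis (Bousquet and Elisseeff, 2002; Zhang, 2003) to DKRR and a bias-corrected variant, and obtains capacity-independent rates. Neither bound covers the refit in a subspace or the selection of the parameter.

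Several other ingredients are classical:

- Appending a fitted value is the leave-one-out lemma of Craven and Wahba (1979).
- Comparing the data-free ridge solution with an empirical mean follows Smale and Zhou (2007).
- The duality step is the Aubin–Nitsche argument from finite element theory (Ciarlet, 1978).
- Splitting an average into noise-free and noise parts is standard in distributed learning (Chang et al., 2017; Sun and Wu, 2021).
- Lemma 8 is a version of the hold-out inequality of Györfi et al. (2002, Theorem 7.1), with the usual exponential moment proof.

What this paper adds is the two-stage inequality of Lemma 4, the bias estimate of Lemma 6, and their combination into a proof for AdaDKRR.

## 3. Adaptive Distributed Kernel Ridge Regression

Fix a set $\Lambda$ of $L$ positive candidate parameters, a number $\mu>0$, and centers $\Xi_n=\{\xi_k\}_{k=1}^n\subset\mathcal X$. Put $B_{n,K}=\operatorname{span}\{K_{\xi_1},\dots,K_{\xi_n}\}$. Each $D_j$ is split, independently of the observed values, into a training set $D_j^{tr}$ and a validation set $D_j^{val}$. Write $D^{tr}=\bigcup_jD_j^{tr}$.

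The analysis of Wang et al. (2023) takes $|D_j^{tr}|\sim|D_j^{val}|$. We name the implied constant $\theta>0$, so that
$$
\min\{|D_j^{tr}|,|D_j^{val}|\}\ge\theta|D_j|,\qquad j=1,\dots,m. \tag{1}
$$

**Algorithm 1 (AdaDKRR with hold-out; Wang et al., 2023).**

1. *Local processing.* For each $\lambda\in\Lambda$, machine $j$ computes
$$
f_{j,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1{|D_j^{tr}|}\sum_{(x,y)\in D_j^{tr}}(f(x)-y)^2+\lambda\|f\|_K^2 .
$$
2. *Local approximation.* It refits this function on its training inputs:
$$
f^{local}_{j,\lambda}=\arg\min_{f\in B_{n,K}}\ \frac1{|D_j^{tr}|}\sum_{(x,y)\in D_j^{tr}}(f(x)-f_{j,\lambda}(x))^2+\mu\|f\|_K^2 .
$$
3. *Global approximation.* The coefficients are averaged and returned to every machine, giving
$$
f^{global}_\lambda=\sum_{j=1}^m\frac{|D_j^{tr}|}{|D^{tr}|}f^{local}_{j,\lambda}.
$$
4. *Local validation.* With $\pi_M$ denoting truncation to $[-M,M]$, machine $j$ selects
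$$
\lambda_j^*\in\arg\min_{\lambda\in\Lambda}\sum_{(x,y)\in D_j^{val}}\big(\pi_Mf_\lambda^{global}(x)-y\big)^2 .
$$
5. *Global estimator.* The output is
$$
\overline f^{Ada}=\sum_{j=1}^m\frac{|D_j|}{|D|}\,\pi_Mf^{global}_{\lambda_j^*}.
$$

In the main theorem, the centers satisfy a quadrature condition for the uniform distribution $P_u$. For some $c,\beta>0$,
$$
\sup_{\|f\|_K\le1,\ \|g\|_K\le1}\left|\int fg\,dP_u-\frac1n\sum_{k=1}^nf(\xi_k)g(\xi_k)\right|\le cn^{-\beta}. \tag{2}
$$

## 4. Theoretical Verifications

The samples are drawn independently from a distribution $\rho$ with input marginal $\rho_X$ and regression function $f_\rho(x)=E[y\mid x]$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. The integral operator $L_Kq=\int q(x)K_x\,d\rho_X$ maps $L^2_{\rho_X}$ into $\mathcal H_K$ and is compact and positive on both spaces. The reproducing property gives
$$
\langle L_Kq,g\rangle_K=\langle q,g\rangle_\rho,\qquad q\in L^2_{\rho_X},\ g\in\mathcal H_K. \tag{3}
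$$
The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$.

### 4.1 Generalization error for the global approximation

We use the three assumptions of Wang et al. (2023).

**Assumption 1.** $|y|\le M$ almost surely.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ for some $r>0$ and $h_\rho\in L^2_{\rho_X}$.

**Assumption 3.** For some $s\in(0,1]$ and $C_0\ge1$, we have $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.

Assumption 1 implies $|f_\rho|\le M$ and $\operatorname{Var}(y\mid x)\le M^2$. The only property of the basis that we need is
$$
\|g\|_\rho^2\le\frac\mu2\|g\|_K^2\quad\text{for all }g\text{ orthogonal to }B_{n,K}\text{ in }\mathcal H_K. \tag{4}
$$
The first result concerns a fixed parameter.

**Theorem 1.** *Suppose that Assumption 1, Assumption 2 with $0<r\le1$, and (4) hold. If*
$$
|D_j^{tr}|\min\{\lambda,\mu\}\ge2\kappa^2,\qquad j=1,\dots,m, \tag{5}
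$$
*then*
$$
E\|f^{global}_\lambda-f_\rho\|_\rho^2\le576\|h_\rho\|_\rho^2\max\{\lambda,\mu\}^{2r}+\frac{36M^2\mathcal N(\lambda)}{|D^{tr}|}.
$$

### 4.2 Learning performance of AdaDKRR

Selecting the parameter costs a factor of two and one additional term.

**Theorem 2.** *If the hypotheses of Theorem 1 hold for some $\lambda\in\Lambda$, then*
$$
E\|\overline f^{Ada}-f_\rho\|_\rho^2\le1152\|h_\rho\|_\rho^2\max\{\lambda,\mu\}^{2r}+\frac{M^2\big(72\,\mathcal N(\lambda)+32\,m\log L\big)}{\theta|D|}.
$$

This implies the main theorem of Wang et al. (2023). To state it with its original constants, put
$$
C_1^*=4\max\{(\kappa^2+1)/3,\ 2\sqrt{\kappa^2+1}\},\qquad A=\big(8C_1^*(\log(1+\kappa)+2)\big)^2 .
$$
We write $a\ge1$ for the constant implied in their condition $\bar\lambda\sim|D|^{-1/(2r+s)}$.

**Theorem 3 (Wang et al., 2023).** *Let Assumptions 1–3 hold with $1/2\le r\le1$ and $0<s\le1$. Suppose that:*

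- *(I) $m\le\min\big\{|D|^{\frac{2r+s-1}{4r+2s}}\log^{-4}|D|,\ |D|^{\frac s{2r+s}}\log^{-1}L\big\}$;*
- *(II) $|D_j|\ge A|D|^{\frac1{2r+s}}\log^4|D|$ for every $j$;*
- *(III) $\Lambda$ contains some $\bar\lambda$ with $a^{-1}\le\bar\lambda\,|D|^{\frac1{2r+s}}\le a$;*
- *(IV) $\rho_X$ is the uniform distribution;*
- *(V) $A\max_j\frac{\log^4|D_j^{tr}|}{|D_j^{tr}|}\le\mu\le|D|^{-\frac1{2r+s}}$, and (2) holds with $\mu n^\beta\ge2c$.*

*Then*
$$
E\|\overline f^{Ada}-f_\rho\|_\rho^2\le C|D|^{-\frac{2r}{2r+s}}, \tag{6}
$$
*where $C$ depends only on $\|h_\rho\|_\rho$, $M$, $C_0$ and the implied constants $a,\theta$.*

The rate (6) is minimax optimal (Caponnetto and De Vito, 2007). Theorem 2 shows that several of the conditions can be relaxed:

- The first restriction in (I) is never used.
- Condition (II) and the lower bound on $\mu$ in (V) can be replaced by (5) with $\lambda=\bar\lambda$, which contains no logarithm.
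- Any $0<r\le1$ is allowed when (5) holds.
- Condition (IV) can be replaced by $\rho_X\le pP_u$ for a constant $p$, provided $\mu n^\beta\ge2cp$, since (4) then still follows from (2).

Separating signal from noise after the refit matters at the upper end of the interval for $\mu$. In the last proof of Wang et al. (2023), the bound on the refitting error contains a term of order $m\mu|D|^{-(2r-1)/(2r+s)}$, and the next display omits the factor $m$. As written, that estimate yields (6) when $m\mu\lesssim|D|^{-1/(2r+s)}$. Theorem 1 has no such factor and covers the whole interval in (V).

## 5. Conclusion

The optimal rate of AdaDKRR follows from a leave-one-out inequality for two successive ridge regressions, fixed-design estimates of bias and variance, and a scalar hold-out bound. The argument needs only a constant multiple of $1/\min\{\lambda,\mu\}$ training samples on each machine. Like the original theorem, it concerns the hold-out version of the algorithm and bounds the error in expectation.

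## Appendix: Proofs

The proof has three steps: a reduction to fixed design, the bias and variance of the local and global approximations, and the selection of the parameter. The hypotheses of Theorem 1 are in force in A.1 and A.2.

### A.1 Error decomposition based on smoothing matrices

Fix one machine, with training sample $(x_i,y_i)_{i=1}^N$, and draw an independent test point $x_0\sim\rho_X$. Vectors in $\mathbb R^{N+1}$ are indexed by $0,\dots,N$. The Euclidean norm is $|\cdot|$, and $e_0=(1,0,\dots,0)^T$. For a function $f$, put
$$
Sf=(f(x_0),\dots,f(x_N))^T .
$$
On $\mathcal H_K$, the adjoint of $S$ is $S^*w=\sum_{i=0}^Nw_iK_{x_i}$. Let $P$ be the orthogonal projection of $\mathcal H_K$ onto $B_{n,K}$, and define the matrices
$$
H=SS^*(SS^*+N\lambda I)^{-1},\qquad G=SPS^*(SPS^*+N\mu I)^{-1}.
$$

By the normal equations, the unique minimizer of $|Sf-w|^2+N\mu\|f\|_K^2$ over $B_{n,K}$ is $f=PS^*(SPS^*+N\mu I)^{-1}w$. Its vector of fitted values is therefore $Gw$. In the same way, ridge regression over $\mathcal H_K$ with penalty $N\lambda\|f\|_K^2$ has fitted values $Hw$.

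Both matrices are symmetric with spectrum in $[0,1]$. Since $H\preceq SS^*/(N\lambda)$ and $G\preceq SPS^*/(N\mu)$, condition (5) gives
$$
H_{00}\le\frac{\kappa^2}{N\lambda}\le\frac12,\qquad G_{00}\le\frac{\kappa^2}{N\mu}\le\frac12. \tag{7}
$$
The following lemma is deterministic.

**Lemma 4.** *Let $w\in\mathbb R^{N+1}$, and let $v$ be the result of Steps 1 and 2 of Algorithm 1 on the data $(x_i,w_i)_{i=1}^N$. Then*
$$
|v(x_0)-w_0|\le2\big|((I-GH)w)_0\big|+4\big|((I-H)w)_0\big| .
$$

**Proof.** Let $u$ be the result of Step 1, and put $\alpha=u(x_0)-w_0$ and $\gamma=v(x_0)-w_0$. Multiply both objectives by $N$. Add $(f(x_0)-u(x_0))^2$ to the first and $(f(x_0)-v(x_0))^2$ to the second. Each added term is nonnegative and vanishes at the old minimizer, so the minimizers do not change. Hence
$$
Su=H(w+\alpha e_0),
$$
$$
Sv=G\big(Su+(\gamma-\alpha)e_0\big)=GHw-\alpha G(I-H)e_0+\gamma Ge_0 .
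$$
Taking coordinate $0$ and subtracting $w_0$, we get
$$
(1-H_{00})\alpha=-((I-H)w)_0,
$$
$$
(1-G_{00})\gamma=-((I-GH)w)_0-\alpha\,(G(I-H))_{00}.
$$
The claim follows from (7) and $\|G(I-H)\|\le1$. ∎

### A.2 Local approximation, global approximation, and proof of Theorem 1

Given the inputs, both regressions are linear in the outputs. The local approximation therefore equals $v^\diamond+v^\varepsilon$, where $v^\diamond$ is computed from the outputs $f_\rho(x_i)$ and $v^\varepsilon$ from the outputs $\varepsilon_i=y_i-f_\rho(x_i)$.

**Proposition 5.** *We have*
$$
E\|v^\diamond-f_\rho\|_\rho^2\le576\|h_\rho\|_\rho^2\max\{\lambda,\mu\}^{2r},\qquad E\|v^\varepsilon\|_\rho^2\le\frac{36M^2\mathcal N(\lambda)}N .
$$

The proof uses one lemma for each bound. For a random vector $z\in\mathbb R^{N+1}$, define the norm
$$
\|z\|_*=\left(\frac{E|z|^2}{N+1}\right)^{1/2}.
$$
For a deterministic function $f$, we have $\|Sf\|_*=\|f\|_\rho$.

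**Lemma 6.** *We have $\|(I-G)Sf_\rho\|_*\le3\mu^r\|h_\rho\|_\rho$ and $\|(I-H)Sf_\rho\|_*\le3\lambda^r\|h_\rho\|_\rho$.*

**Proof.** Put $t=N\mu/(N+1)\in[\mu/2,\mu]$ and $q=(L_K+tI)^{-1}f_\rho\in L^2_{\rho_X}$. Since $\sigma^rt^{1-r}\le\sigma+t$ for all $\sigma\ge0$, Assumption 2 gives
$$
t\|q\|_\rho\le t^r\|h_\rho\|_\rho\le\mu^r\|h_\rho\|_\rho . \tag{8}
$$
Define three elements of $\mathcal H_K$:
$$
f_t=L_Kq,\qquad\hat f_t=\frac1{N+1}\sum_{i=0}^Nq(x_i)K_{x_i},\qquad g=(I-P)f_t .
$$
Then, $\rho_X$-almost everywhere,
$$
f_\rho=tq+f_t=(tq+P\hat f_t)+P(f_t-\hat f_t)+g .
$$
Moreover,
$$
S(tq+P\hat f_t)=\frac{(SPS^*+N\mu I)Sq}{N+1},\qquad I-G=N\mu(SPS^*+N\mu I)^{-1}.
$$
Therefore, almost surely,
$$
(I-G)Sf_\rho=t\,Sq+(I-G)SP(f_t-\hat f_t)+(I-G)Sg . \tag{9}
$$
We show that each term on the right has $\|\cdot\|_*$-norm at most $t\|q\|_\rho$. For the first term this holds with equality.

For the second term, we have the deterministic bound
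$$
\|(I-G)SP\|^2=\|(I-G)SPS^*(I-G)\|\le\sup_{\sigma\ge0}\frac{(N\mu)^2\sigma}{(\sigma+N\mu)^2}\le N\mu=(N+1)t .
$$
Also, $\hat f_t$ is an average of $N+1$ independent variables with mean $f_t$, so by (5),
$$
E\|f_t-\hat f_t\|_K^2\le\frac{\kappa^2\|q\|_\rho^2}{N+1}\le t\|q\|_\rho^2 .
$$
The squared $\|\cdot\|_*$-norm of the second term is thus at most $t^2\|q\|_\rho^2$.

The third term has norm at most $\|Sg\|_*=\|g\|_\rho$. Since $g$ is orthogonal to $B_{n,K}$, (4) and (3) yield
$$
\|g\|_\rho^2\le t\|g\|_K^2=t\langle L_Kq,g\rangle_K=t\langle q,g\rangle_\rho\le t\|q\|_\rho\|g\|_\rho .
$$
Hence $\|g\|_\rho\le t\|q\|_\rho$.

The bound for $G$ now follows from (8) and (9). The bound for $H$ is the same computation with $P=I$ and $\lambda$ in place of $\mu$, in which case $g=0$. ∎

**Lemma 7.** *We have $E[\operatorname{Tr}H]\le\frac{N+1}N\,\mathcal N(\lambda)$.*

**Proof.** The function $\omega(\sigma)=\sigma/(\sigma+N\lambda)$ is concave on $[0,\infty)$ and vanishes at $0$. Since $SS^*$ and $S^*S$ have the same nonzero eigenvalues, $\operatorname{Tr}H=\operatorname{Tr}\omega(S^*S)$.

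Let $(\phi_k)$ be an orthonormal basis of $\mathcal H_K$ with $L_K\phi_k=\sigma_k\phi_k$. By (3), $E|S\phi_k|^2=(N+1)\sigma_k$. Apply Jensen's inequality first to the spectral decomposition of $S^*S$ and then to the expectation:
$$
E[\operatorname{Tr}H]=\sum_kE\langle\omega(S^*S)\phi_k,\phi_k\rangle_K\le\sum_kE\,\omega(|S\phi_k|^2)\le\sum_k\omega((N+1)\sigma_k).
$$
The last sum is at most $\frac{N+1}N\sum_k\frac{\sigma_k}{\sigma_k+\lambda}=\frac{N+1}N\mathcal N(\lambda)$. ∎

**Proof of Proposition 5.** Let $W$ be either $H$ or $GH$. Permuting the i.i.d. points $x_0,\dots,x_N$ permutes the coordinates of $(I-W)Sf_\rho$ and the diagonal entries of $WW^T$. Consequently,
$$
E\big[((I-W)Sf_\rho)_0^2\big]=\|(I-W)Sf_\rho\|_*^2,\qquad E\big[(WW^T)_{00}\big]=\frac{E[\operatorname{Tr}W^TW]}{N+1}. \tag{10}
$$

For the bias, apply Lemma 4 with $w=Sf_\rho$ and take $L^2$ norms over $x_0,\dots,x_N$. Use (10), then the identity $I-GH=(I-G)+G(I-H)$, and then Lemma 6:
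$$
\begin{aligned}
\big(E\|v^\diamond-f_\rho\|_\rho^2\big)^{1/2}
&\le2\|(I-GH)Sf_\rho\|_*+4\|(I-H)Sf_\rho\|_*\\
&\le2\|(I-G)Sf_\rho\|_*+6\|(I-H)Sf_\rho\|_*\\
&\le24\|h_\rho\|_\rho\max\{\lambda,\mu\}^r .
\end{aligned}
$$

For the variance, apply Lemma 4 with $w=\varepsilon=(0,\varepsilon_1,\dots,\varepsilon_N)^T$ to get
$$
|v^\varepsilon(x_0)|\le2|(GH\varepsilon)_0|+4|(H\varepsilon)_0| .
$$
Given $x_0,\dots,x_N$, the $\varepsilon_i$ are independent and centered, with variances at most $M^2$. For both choices of $W$ we have $W^TW\preceq H^2\preceq H$. Hence (10) and Lemma 7 give
$$
E\big[(W\varepsilon)_0^2\big]\le M^2E\big[(WW^T)_{00}\big]\le\frac{M^2E[\operatorname{Tr}H]}{N+1}\le\frac{M^2\mathcal N(\lambda)}N .
$$
The triangle inequality in $L^2$ yields the second bound, with constant $(2+4)^2=36$. ∎

**Proof of Theorem 1.** Put $p_j=|D_j^{tr}|/|D^{tr}|$, and write $f^{local}_{j,\lambda}=v_j^\diamond+v_j^\varepsilon$ as above. Given all training inputs, the $v_j^\diamond$ are fixed, while the $v_j^\varepsilon$ are independent and centered. The cross terms therefore vanish, and
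$$
E\|f_\lambda^{global}-f_\rho\|_\rho^2=E\Big\|\sum_jp_j(v_j^\diamond-f_\rho)\Big\|_\rho^2+\sum_jp_j^2\,E\|v_j^\varepsilon\|_\rho^2 .
$$
By convexity, the first term is at most $\sum_jp_jE\|v_j^\diamond-f_\rho\|_\rho^2$. Proposition 5 and $\sum_jp_j^2/|D_j^{tr}|=1/|D^{tr}|$ finish the proof. ∎

### A.3 Proofs of Theorem 2 and Theorem 3

It remains to account for the validation step.

**Lemma 8.** *Let Assumption 1 hold. Let $g_1,\dots,g_L$ be fixed functions bounded by $M$, and put $R_\ell=\|g_\ell-f_\rho\|_\rho^2$. If $\ell^*$ minimizes the empirical squared error on $\nu$ independent samples from $\rho$, then*
$$
E[R_{\ell^*}]\le2\min_\ell R_\ell+\frac{32M^2\log L}\nu .
$$

**Proof.** For $(x,y)\sim\rho$, put $d_\ell=g_\ell(x)-f_\rho(x)$ and $\epsilon=y-f_\rho(x)$. Define
$$
Z_\ell=(g_\ell(x)-y)^2-\epsilon^2=d_\ell^2-2d_\ell\epsilon .
$$
Both squares in the definition lie in $[0,4M^2]$, so $|Z_\ell|\le4M^2$. Since $E[\epsilon\mid x]=0$ and $E[\epsilon^2\mid x]\le M^2$,
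$$
E[Z_\ell]=R_\ell,\qquad E[Z_\ell^2]=E[d_\ell^4]+4E[d_\ell^2\epsilon^2]\le8M^2R_\ell .
$$
Take $\eta=1/(16M^2)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$
E[e^{-\eta Z_\ell}]\le1-\eta R_\ell/2\le e^{-\eta R_\ell/2}.
$$
By independence, the sample mean $\bar Z_\ell$ satisfies $E[e^{\eta\nu(R_\ell/2-\bar Z_\ell)}]\le1$. Jensen's inequality then yields
$$
E\big[R_{\ell^*}/2-\bar Z_{\ell^*}\big]\le\frac1{\eta\nu}\log\sum_{\ell=1}^LE\big[e^{\eta\nu(R_\ell/2-\bar Z_\ell)}\big]\le\frac{\log L}{\eta\nu}.
$$
Finally, $\ell^*$ minimizes $\bar Z_\ell$, so $E[\bar Z_{\ell^*}]\le\min_\ell R_\ell$. ∎

**Proof of Theorem 2.** Condition on $D^{tr}$ and apply Lemma 8 on each $D_j^{val}$ to the $L$ truncated global approximations. Truncation does not increase the distance to $f_\rho$, because $|f_\rho|\le M$. By convexity,
$$
\begin{aligned}
E\|\overline f^{Ada}-f_\rho\|_\rho^2
&\le\sum_{j=1}^m\frac{|D_j|}{|D|}\,E\|\pi_Mf^{global}_{\lambda_j^*}-f_\rho\|_\rho^2\\
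&\le2E\|f^{global}_\lambda-f_\rho\|_\rho^2+\frac{32M^2\log L}{|D|}\sum_{j=1}^m\frac{|D_j|}{|D_j^{val}|}.
\end{aligned}
$$
By (1), the last sum is at most $m/\theta$, and $|D^{tr}|\ge\theta|D|$. Theorem 1 gives the result. ∎

**Proof of Theorem 3.** Suppose first that $\theta\log^4|D|<3a$. Then $|D|\le\exp((3a/\theta)^{1/4})$, and (6) follows from the trivial bound $\|\overline f^{Ada}-f_\rho\|_\rho^2\le4M^2$.

Now suppose that $\theta\log^4|D|\ge3a$. We check (4) and (5) for $\lambda=\bar\lambda$.

If $g$ is orthogonal to $B_{n,K}$, then $g(\xi_k)=\langle g,K_{\xi_k}\rangle_K=0$ for every $k$. Taking $f=g$ in (2) after normalization, and using (IV) and (V), we obtain
$$
\|g\|_\rho^2\le cn^{-\beta}\|g\|_K^2\le\frac\mu2\|g\|_K^2 .
$$
This is (4).

Next, $A\ge\max\{1,2\kappa^2\}$, so (1) and (II) give $|D_j^{tr}|\ge3aA|D|^{1/(2r+s)}\ge3$. By (III) and (V),
$$
|D_j^{tr}|\,\bar\lambda\ge3A\ge2\kappa^2,\qquad|D_j^{tr}|\,\mu\ge A\log^4|D_j^{tr}|\ge2\kappa^2 .
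$$
This is (5).

Finally, (I), (III), (V) and Assumption 3 give
$$
\max\{\bar\lambda,\mu\}^{2r}\le a^2|D|^{-\frac{2r}{2r+s}},\qquad\mathcal N(\bar\lambda)\le aC_0|D|^{\frac s{2r+s}},\qquad m\log L\le|D|^{\frac s{2r+s}} .
$$
Theorem 2 therefore yields
$$
E\|\overline f^{Ada}-f_\rho\|_\rho^2\le\left(1152a^2\|h_\rho\|_\rho^2+\frac{(72aC_0+32)M^2}\theta\right)|D|^{-\frac{2r}{2r+s}},
$$
which is (6). ∎
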